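# How small a p-value can be learned from variance ratios?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical partially Bayes methods for $n$ parallel Behrens–Fisher problems learn the null distribution from the $n$ sample variance ratios. Existing guarantees concern fixed significance levels, whereas multiple testing uses levels of order $1/n$. We ask how far into the tail the ratios can be trusted. For normal samples with degrees of freedom $2\le\nu_A\le\nu_B$, the threshold is $n^{-1-\nu_A/\nu_B}$, which is $n^{-2}$ in a balanced design.

The starting point is an exact identity: one sample variance ratio can be randomized into a draw from the null distribution of the Behrens–Fisher statistic, whatever the true variances are. This gives p-values that require no prior estimation and never exceed Hsu's conservative p-value. They are valid at every $n$ if the true ratios are exchangeable, and valid on average if the ratios are fixed. For iid ratios, they match the marginal oracle in relative error at all levels well above the threshold. The variance ratio p-values of Ling, Hong and Ignatiadis match their conditional oracle down to the same threshold, up to logarithms, uniformly over ratio distributions of polynomially bounded range. Below the threshold, no scale-invariant test does so.

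## 1 Introduction

We consider $n$ comparisons of two normal means, each with a few replicates and with unknown, unequal variances. For this problem, Ling, Hong and Ignatiadis (2025), henceforth LHI, introduced variance ratio empirical partially Bayes (VREPB). The method estimates the distribution $G$ of the true variance ratios from the sample ratios, and then computes the conditional p-values of Brown (1965) under the estimate. For fixed, compactly supported $G$, LHI prove that the absolute error of these p-values tends to zero.

A multiplicity correction, however, may compare a p-value with $\alpha/n$, and at that scale only relative error matters. Experience with resampling suggests that $1/n$ is the best resolution that $n$ nuisance statistics could provide. This raises our question: *how small a p-value can be learned from $n$ sample variance ratios?*

An example shows that the resampling intuition is too pessimistic. Take $n=5000$ units with three replicates per group, and suppose that one unit has Behrens–Fisher statistic $40$. The conservative p-value of Hsu (1938) is $6.2\times10^{-4}$. A rank among $n$ resampled statistics cannot be below $2\times10^{-4}$. If the variances are equal and we know it, the p-value is $2.3\times10^{-6}$. The p-value that we construct is valid for every $G$, and when the variances happen to be equal, its mean over the other units' data is $2.5\times10^{-6}$.

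The construction rests on a fact about a single Behrens–Fisher problem that appears to be new. The null distribution of the test statistic can be simulated exactly from the sample variance ratio alone (Theorem 1). Moreover, the simulated distribution always lies below Hsu's bound. Pooling these distributions across units gives finite-sample valid p-values (Theorem 4). When the true ratios are iid, their relative error at level $\alpha$ is small once $n\alpha^{\nu_B/(\nu_A+\nu_B)}$ is large (Proposition 5).

The same quantity governs VREPB. We prove a Tweedie-type formula with a nonnegative kernel (Proposition 6) and deduce a relative error bound, for $G$ of polynomially bounded range (Theorem 7). Under that condition, VREPB with the Benjamini–Hochberg (BH) procedure controls the false discovery rate (FDR) asymptotically at any sparsity (Corollary 8). Finally, we show that the threshold cannot be improved. For $G$ with compact support, we find the order of the smallest effect that a valid scale-invariant test can detect, for all $n$ and $\alpha$ (Theorem 9 and Corollary 10).

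## 2 Statistical setting

Unit $i\in\{1,\dots,n\}$ has $K_A$ observations from $\mathrm N(\mu_{iA},\sigma_{iA}^2)$ and $K_B$ observations from $\mathrm N(\mu_{iB},\sigma_{iB}^2)$. Given the parameters, all observations are independent. Put $\nu_A=K_A-1$ and $\nu_B=K_B-1$. Throughout, we label the groups and define $\nu,\beta$ so that

$$2\le\nu_A\le\nu_B,\qquad \nu:=\nu_A+\nu_B,\qquad \beta:=\nu_B/\nu\in[1/2,1).$$

The threshold in the abstract is $n^{-1/\beta}$. In terms of the sample means and variances, let

$$\lambda_i=\frac{\sigma_{iA}^2}{\sigma_{iB}^2},\qquad \hat\lambda_i=\frac{\hat\sigma_{iA}^2}{\hat\sigma_{iB}^2},\qquad T_i=\frac{\hat\mu_{iA}-\hat\mu_{iB}}{(\hat\sigma_{iA}^2/K_A+\hat\sigma_{iB}^2/K_B)^{1/2}}.$$

We write $\mathring T_i$ for $T_i$ with $\mu_{iA}-\mu_{iB}$ subtracted from the numerator. The two agree on the set of nulls $\mathcal H_0=\{i:\mu_{iA}=\mu_{iB}\}$. The law of $(\mathring T_i,\hat\lambda_i)$ depends on the parameters only through $\lambda_i$.

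The means are fixed and arbitrary unless we say otherwise. Some results treat the variances as fixed too. Others assume that

$$\text{the pairs }(\sigma_{iA}^2,\sigma_{iB}^2)\text{ are independent across }i,\text{ and each }\lambda_i\sim G. \tag{1}$$

This covers both hierarchical models of LHI. Table 1 lists the tail areas that we use. Each is an even function of $t$, and we write $\lambda$ in place of $G$ for a point mass.

**Table 1.** Tail area functions, for $t\geq0$.

| Tail area | Definition | Requires $G$? |
|---|---|---|
| Hsu's bound $\mathrm P^{\rm Hsu}(t)$ | $\mathbb P[\lvert t_{\nu_A}\rvert>t]$ | no |
| Marginal oracle $\mathrm P^{\rm M}(t;G)$ | $\mathbb P_G[\lvert\mathring T\rvert>t]$ | yes |
| Conditional oracle $\mathrm P^{\rm VR}(t,l;G)$ | $\mathbb P_G[\lvert\mathring T\rvert>t\mid\hat\lambda=l]$ | yes |
| Resampling tail $\mathrm P^{\rm R}(t,l)$ | Theorem 1 | no |

The constants $c,C>0$ may change from line to line. They depend only on $K_A,K_B$ and on the support parameters ($A$, or $L,U$) of the statement in question.

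## 3 Exact resampling from the variance ratio

### 3.1 The resampling theorem

The parametric bootstrap draws from the null law of $T$ with $\hat\lambda$ in place of $\lambda$. Averaged over $\hat\lambda$, such a draw does not in general have the correct law. A different rule removes this error entirely. The proof is in Supplement C.

**Theorem 1 (Exact resampling).** There is a Borel function $\mathrm P^{\rm R}:[0,\infty)\times(0,\infty)\to[0,1]$, depending only on $K_A,K_B$, with the following properties.

1. For every $l$, the map $t\mapsto\mathrm P^{\rm R}(t,l)$ is continuous and nonincreasing, and $\mathrm P^{\rm R}(0,l)=1$.
2. For all $t$ and $l$, $\ \mathrm P^{\rm R}(t,l)\le\mathrm P^{\rm Hsu}(t)$.
3. For all $t$ and $\lambda$, $\ \mathbb E_\lambda[\mathrm P^{\rm R}(t,\hat\lambda)]=\mathbb P_\lambda[|\mathring T|>t]$.

Thus $\mathrm P^{\rm R}(\cdot,\hat\lambda)$ is a survival function, and a draw from it has exactly the law of $|\mathring T|$ for every $\lambda$. In the language of Blackwell (1953), the experiment $\hat\lambda$ is sufficient for the experiment $\mathring T$. Parts 2 and 3 together recover Hsu's inequality, and show that it already holds before averaging over $\hat\lambda$.

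**Remark 2 (Construction and computation).** Let $p=\nu_A/2$, $q=\nu_B/2$ and $m=p+q$. Rescale the ratios as $\theta=\lambda K_B/K_A$ and $x=l\,\nu_AK_B/(\nu_BK_A)$. With $V\sim\mathrm{Beta}(\frac12,\frac12)$ and $s=t^2/(2V)$, the proof gives

$$\mathrm P^{\rm R}(t,l)=\mathbb E\big[(1+s/p)^{-p}\,h(s,x)\big], \tag{2}$$

where $h(s,\cdot)$ is the unbiased estimator of

$$\psi_s(\theta)=\frac{(\theta+1)^m}{(\theta+r_1)^p(\theta+r_2)^q},\qquad r_1=\frac1{1+s/p},\quad r_2=1+\frac sq. \tag{3}$$

To compute $h$, one inverts a generalized Stieltjes transform (Sumner, 1949). For almost every $x$,

$$h(s,x)=\frac{\Gamma(p)\Gamma(q)}{2\pi\Gamma(m-1)}\int_{-\pi}^{\pi}\Big(2\cos\frac\omega2\Big)^{m-2}e^{\mathrm i(p-q)\omega/2}\,\psi_s(xe^{\mathrm i\omega})\,d\omega .$$

Our proofs do not use this formula. Its integrand oscillates, and the substance of Theorem 1 is that $h$ nevertheless lies in $[0,1]$ and decreases in $s$.

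**Remark 3 (Three replicates).** If $K_A=K_B=3$, then $\mathbb P_\lambda[\hat\lambda>r]=\lambda/(\lambda+r)$, and partial fractions give

$$\mathrm P^{\rm R}(t,l)=\mathbb E\left[\frac{2+s\,\mathbf 1\{\max(l,1/l)>1+s\}}{(1+s)(2+s)}\right],\qquad s=\frac{t^2}{2V}.$$

When $\max(l,1/l)\le1+t^2/2$, this equals $1-2t/\sqrt{t^2+2}+t/\sqrt{t^2+4}\sim3t^{-4}$. For extreme $l$, it rises to Hsu's bound, which is of order $t^{-2}$.

### 3.2 Finite-sample p-values

We let each of the other units contribute its resampling tail, and use the worst case for the unit under test:

$$P_i^{\rm R}:=\frac1n\Big\{\mathrm P^{\rm Hsu}(T_i)+\sum_{j\ne i}\mathrm P^{\rm R}(|T_i|,\hat\lambda_j)\Big\}. \tag{4}$$

For $n=1$ this is Hsu's p-value, and by Theorem 1 it is never larger than Hsu's p-value. The other units enter only through their variance ratios, so it does not matter whether they are null.

**Theorem 4 (Validity).** Let $n\ge1$ and $\alpha\in(0,1)$.

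1. For arbitrary fixed means and variances, $\sum_{i\in\mathcal H_0}\mathbb P[P_i^{\rm R}\le\alpha]\le n\alpha$.
2. If $\lambda_1,\dots,\lambda_n$ are exchangeable, then $\mathbb P[P_i^{\rm R}\le\alpha]\le\alpha$ for every $i\in\mathcal H_0$.

Part 1 says that the $P_i^{\rm R}$ are compound p-values (Armstrong, 2022; Ignatiadis, Wang and Ramdas, 2025). In particular, rejecting when $P_i^{\rm R}\le\alpha/n$ controls the familywise error rate with no assumption on the variances. The next result shows how little this guarantee costs.

**Proposition 5 (Relative accuracy).** Assume (1), with any $G$. Write $P_i^{\rm M}=\mathrm P^{\rm M}(T_i;G)$. Then

$$\mathbb E\Big[\big(P_i^{\rm R}/P_i^{\rm M}-1\big)^2\,\Big|\,T_i\Big]\le\zeta+\zeta^2,\qquad \zeta=\frac{C}{n\,(P_i^{\rm M})^{\beta}}.$$

Estimating a probability $\alpha$ by counting takes about $\alpha^{-1}$ observations. Here $\alpha^{-\beta}$ ratios suffice, which is $\alpha^{-1/2}$ in a balanced design. Both results are proved in Supplement C.

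## 4 VREPB in the far tail

### 4.1 A nonnegative Tweedie-type formula

The p-values (4) calibrate $T_i$ marginally, whereas VREPB conditions on $\hat\lambda_i$. The conditional oracle has a similar structure. Let $g_G(l)$ denote the density of $\log\hat\lambda$ at $\log l$ when $\lambda\sim G$.

**Proposition 6.** For all $t$ and $l$ there is a nonnegative measure $\mu_{t,l}$ on $(0,\infty)$ such that, for every $G$,

$$\mathrm P^{\rm VR}(t,l;G)=\frac{1}{g_G(l)}\int g_G(r)\,\mu_{t,l}(dr).$$

Moreover, $\mu_{t,l}([r,er])\le C(1+t^2)^{-\nu_A/2}$ for every $r>0$.

Nonnegativity rules out cancellation, so errors in $g_G$ can be turned into relative errors in the p-value. The factor $(1+t^2)^{-\nu_A/2}$ carries this argument below the level $1/n$.

### 4.2 Relative error and false discovery rate

Let $\hat G$ be a nonparametric maximum likelihood estimator (NPMLE) of $G$ based on $\hat\lambda_1,\dots,\hat\lambda_n$. The VREPB p-values are $P_i^{\rm VR}=\mathrm P^{\rm VR}(T_i,\hat\lambda_i;\hat G)$. Fix $A\ge2$, and let $\mathcal G_n$ be the set of distributions on $[n^{-A},n^A]$.

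**Theorem 7.** Assume (1) with $G\in\mathcal G_n$ and $n\ge2$. With probability at least $1-n^{-4}$, simultaneously for all $t$ and $l$,

$$\left|\sqrt{\frac{\mathrm P^{\rm VR}(t,l;G)}{\mathrm P^{\rm VR}(t,l;\hat G)}}-1\right|\le\frac{C(\log n)^2}{\sqrt{n\,g_G(l)\,\mathrm P^{\rm VR}(t,l;\hat G)^{\beta}}}. \tag{5}$$

Furthermore, for every $i\in\mathcal H_0$ and $\alpha\in(0,1)$,

$$\mathbb P\Big[\mathbf 1\{P_i^{\rm VR}\le\alpha\}\ne\mathbf 1\{\mathrm P^{\rm VR}(T_i,\hat\lambda_i;G)\le\alpha\}\Big]\le\alpha\{\eta_n(\alpha)+\eta_n(\alpha)^2\}+n^{-4}, \tag{6}$$

where $\eta_n(\alpha)=C(\log n)^{5/2}/\sqrt{n\alpha^\beta}$.

Since $\beta<1$, even the smallest BH threshold is covered, with polynomial room to spare.

**Corollary 8.** Under the assumptions of Theorem 7, and for arbitrary means, BH at level $\alpha$ applied to $P_1^{\rm VR},\dots,P_n^{\rm VR}$ satisfies

$$\Big|\mathrm{FDR}-\frac{|\mathcal H_0|}{n}\alpha\Big|\le\alpha(\eta+\eta^2)+n^{-4},\qquad \eta=\frac{C(\log n)^{5/2}}{\alpha^{\beta/2}\,n^{\nu_A/(2\nu)}}.$$

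The proofs for this section are in Supplement D.

## 5 The limit of resolution

The obstruction is a rare kind of unit. Suppose that a fraction $1/n$ of the units have a variance ratio of order $\tau^2$. With constant probability, none of them appears among the other units. Yet with probability of order $\tau^{-\nu_A}$, such a unit has an ordinary sample ratio and resembles a signal of size $\tau$.

To make this precise, we consider tests of $\mu_{1A}=\mu_{1B}$ based on $(\hat\mu_{jA}-\hat\mu_{jB},\hat\sigma_{jA}^2,\hat\sigma_{jB}^2)_{j\le n}$. We call a test *valid* if it has level $\alpha$ whenever the variance pairs are iid, from any distribution. We call it *scale invariant* if it depends only on $(T_j,\hat\lambda_j)_{j\le n}$. The test $P_1^{\rm R}\le\alpha$ has both properties.

We evaluate power when the variance pairs are iid from a distribution $H$ and, given the variances,

$$\mu_{1A}-\mu_{1B}\sim\mathrm N\big(0,\;(\tau^2-1)(\sigma_{1A}^2/K_A+\sigma_{1B}^2/K_B)\big),\qquad\tau\ge1. \tag{7}$$

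Under (7), $T_1$ is distributed as $\tau\mathring T_1$.

**Theorem 9 (Detection boundary).** Suppose that $\lambda\in[L,U]\subset(0,\infty)$ almost surely under $H$. For $n\ge1$ and $\alpha\in(0,1)$, define

$$\tau_*=\max\big\{\alpha^{-1/\nu},\;(n\alpha)^{-1/\nu_A}\big\}.$$

1. Every valid test has power at most $Cn\alpha\tau^{\nu_A}$. If it is also scale invariant and $\tau\le\tau_*$, its power is at most $C(\tau/\tau_*)^{\nu_A}$.
2. If $\tau\ge\tau_*$, the test $P_1^{\rm R}\le\alpha$ has power at least $1-C(\tau_*/\tau)^{1/2}$.

The boundary moves from Hsu's rate $\alpha^{-1/\nu_A}$ at $n=1$ to the rate $\alpha^{-1/\nu}$ of the t-test with known ratio. It reaches the latter exactly when $n\alpha^\beta\ge1$.

We can now answer the question of the title. For a scale-invariant test $\varphi$ with values in $[0,1]$, measure its disagreement with the conditional oracle, under the global null, by

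$$\mathrm{Err}_n(\varphi,\alpha)=\sup_{G\in\mathcal G_n}\frac1\alpha\,\mathbb E_G\Big|\varphi-\mathbf 1\{\mathrm P^{\rm VR}(T_1,\hat\lambda_1;G)\le\alpha\}\Big|.$$

**Corollary 10 (Resolution).** If $n\alpha_n^\beta/(\log n)^5\to\infty$, then $\mathrm{Err}_n(\mathbf 1\{P_1^{\rm VR}\le\alpha_n\},\alpha_n)\to0$. If $n\alpha_n^\beta\to0$, then $\liminf_n\inf_\varphi\mathrm{Err}_n(\varphi,\alpha_n)>0$.

Both results are proved in Supplement E.

**Remark 11 (Dual variances).** LHI also study an oracle that knows the joint law $H$ of the two variances. When $H$ is a point mass, that oracle is the z-test, and it has power $1/2$ at some $\tau\asymp\sqrt{\log(1/\alpha)}$. At $\alpha=n^{-1-\varepsilon}$, Theorem 9 shows that every valid test has vanishing power at this $\tau$. So valid tests cannot imitate the dual variance oracle polynomially below $1/n$, in contrast with the variance ratio oracle.

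## 6 Further related work

For a single unit, the bound $\mathrm P^{\rm Hsu}$ is due to Hsu (1938); see also Mickey and Brown (1966). Wang and Liu (2026) show that it is optimal among uniformly valid rules based on $T$ alone. Linnik (1968) studied the obstructions to regular exact tests. Theorem 1 does not circumvent these, because a draw made from $\hat\lambda_i$ is not independent of $T_i$. It becomes useful once there is a second unit.

The closest precedent for Section 4 is Ignatiadis and Sen (2025), who treat one unknown variance per unit. They obtain a Tweedie-type formula, nearly parametric bounds on absolute error, and asymptotic FDR control when signals are sufficiently dense. Nandy, Ling and Ignatiadis (2026) extend that analysis to variance trends. We follow their route from Hellinger distance to p-values. Our bounds concern relative error, and they remain informative at levels where an absolute error of $n^{-1/2}$ says nothing.

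Barber and Samworth (2025) pool null distributions across units to obtain compound p-values. Ignatiadis and Roquain (2026) combine pooling with learned scores and prove finite-sample FDR control. These constructions use known null laws or a group that preserves the null law. Permutations and rotations across the two samples do not preserve it when the variances differ, and Theorem 1 supplies a replacement. The leave-one-out step in our proof of Theorem 4 is that of conformal risk control (Angelopoulos et al., 2024).

We make no finite-sample FDR claim for BH applied to the dependent p-values (4). We also leave open whether the logarithms in Theorem 7 are needed, and whether Theorem 1 extends to contrasts of three or more means.

# Supplement

## A Formulas for the tail areas

We use the notation of Remark 2, so that $1\le p\le q$, and we drop the index $i$. Set

$$a=\frac{\sigma_A^2}{K_A},\quad b=\frac{\sigma_B^2}{K_B},\quad S_A=\frac{\nu_A\hat\sigma_A^2}{K_A}\sim a\chi^2_{\nu_A},\quad S_B=\frac{\nu_B\hat\sigma_B^2}{K_B}\sim b\chi^2_{\nu_B}.$$

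Then $\theta=a/b$ and $X=S_A/S_B$ are fixed multiples of $\lambda$ and $\hat\lambda$, and we pass freely between the two scales. Put $\gamma=\theta/(1+\theta)$. The density of $\log X$ at $\log x$ is

$$k(x\mid\theta)=\frac{x^p\theta^q}{\mathrm B(p,q)(x+\theta)^m}.$$

A standard normal $Z$ satisfies $Z^2\overset d=V\chi_2^2$, with independent factors. Hence $\mathbb P[Z^2>z]=\mathbb E[e^{-z/(2V)}]$, which is the formula of Craig (1991). Now $\mathring T^2=Z^2/Q$, where $Q=\gamma\chi^2_{\nu_A}/\nu_A+(1-\gamma)\chi^2_{\nu_B}/\nu_B$. With $s=t^2/(2V)$, we obtain

$$\mathrm P^{\rm M}(t;\lambda)=\mathbb E\Big[\Big(1+\frac{s\gamma}p\Big)^{-p}\Big(1+\frac{s(1-\gamma)}q\Big)^{-q}\Big]=\mathbb E\big[(1+s/p)^{-p}\psi_s(\theta)\big]. \tag{S1}$$

In the same way, $\mathrm P^{\rm Hsu}(t)=\mathbb E[(1+s/p)^{-p}]$.

Next, $\Sigma=S_A/a+S_B/b\sim\chi^2_\nu$ is independent of $X$, and $S_B=b\Sigma\theta/(X+\theta)$. Therefore

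$$\mathrm P^{\rm VR}(t,l;\lambda)=\mathbb P[Z^2>u\Sigma]=\mathbb E[(1+u/V)^{-m}],\qquad u=\frac{w\theta}{(1+\theta)(x+\theta)}, \tag{S2}$$

where $w=t^2(x/\nu_A+1/\nu_B)$.

Let $v=x/(x+\theta)$ and $z=\min(v,1-v)$. We have

$$\frac{(1+x)\theta}{(1+\theta)(x+\theta)}=\gamma v+(1-\gamma)(1-v)\in[z,1],$$

so $t^2z/\nu_B\le u\le t^2/\nu_A$. Using also $1+u\le1+u/V\le(1+u)/V$, we get, for every $G$,

$$\mathrm P^{\rm VR}(t,l;G)\ge c(1+t^2)^{-m},\qquad \mathrm P^{\rm M}(t;G)\ge c(1+t^2)^{-m},\qquad\mathrm P^{\rm Hsu}(t)\le C(1+t^2)^{-p}. \tag{S3}$$

Finally, $k(x\mid\theta)=v^p(1-v)^q/\mathrm B(p,q)\le Cz^p$. Hence

$$N_{t,l}(\theta):=k(x\mid\theta)\,\mathrm P^{\rm VR}(t,l;\lambda)\le C\Big(\frac{z}{1+t^2z/\nu_B}\Big)^p\le C(1+t^2)^{-p}. \tag{S4}$$

## B A criterion for nonnegative unbiased estimation

For $r\in[0,\infty]$ let $f_r(\theta)=(1+r)/(\theta+r)$, with $f_\infty\equiv1$. Let $\mathcal K$ be the convex cone of functions on $(0,\infty)$ of the form

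$$M(\theta)=\theta^q\int_{[0,\infty]}f_r(\theta)^m\,\pi(dr),$$

where $\pi$ is a finite nonnegative measure.

**Lemma S1.**

1. The cone $\mathcal K$ is closed under finite pointwise limits.
2. If $M\in\mathcal K$ is bounded, there is a unique nonnegative measure $\mu$ on $(0,\infty)$ with $M(\theta)=\int k(r\mid\theta)\,\mu(dr)$ for all $\theta$.
3. Let $M(\theta)=c\prod_{j=1}^J(\theta+d_j)^{e_j}$, with $c>0$ and $0\le d_1<\dots<d_J$. If every partial sum $E_j=e_1+\dots+e_j$ lies in $[-p,q]$, then $M\in\mathcal K$.

The proof of part 3 adapts an extreme point argument of Brannan, Clunie and Kirwan (1973) from the disc to the cut plane. We use Krein's theorem (Karp and Prilepkina, 2011, Theorem 11). It states that a function holomorphic on $\mathbb C\setminus(-\infty,0]$ has the form $\int f_r\,\pi(dr)$, with $\pi$ finite and nonnegative, if and only if it is nonnegative on $(0,\infty)$ and has nonpositive imaginary part on the upper half-plane.

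*Proof.* Part 1 holds because $\pi$ has mass $M(1)$, the space $[0,\infty]$ is compact, and $r\mapsto f_r(\theta)$ is continuous on it.

For part 2, atoms of $\pi$ at $0$ and $\infty$ contribute multiples of $\theta^{-p}$ and $\theta^q$, so boundedness excludes them. Take $\mu(dr)=\mathrm B(p,q)\,r^{-p}(1+r)^m\,\pi(dr)$. Uniqueness follows from

$$(\theta+r)^{-m}=\Gamma(m)^{-1}\int_0^\infty e^{-y(\theta+r)}y^{m-1}\,dy$$

and two applications of uniqueness for Laplace transforms.

For part 3, let $\mathcal S$ be the set of functions $\int f_r\,\pi(dr)$ with $\pi$ a probability measure. It is compact under pointwise convergence. Each member determines $\pi$: the atom at infinity is its limit as $\theta\to\infty$, and the rest follows as in part 2. Members of $\mathcal S$ have no zeros in the cut plane, and their argument lies in $(-\pi,0]$ on the upper half-plane. By Krein's theorem, $\mathcal S$ is therefore closed under weighted geometric means.

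We claim that $\theta^qf^m\in\mathcal K$ for every $f\in\mathcal S$. The set $\mathcal S^m=\{f^m:f\in\mathcal S\}$ is compact and pointwise bounded, so its closed convex hull $\mathcal C$ is compact. By Milman's theorem, the extreme points of $\mathcal C$ lie in $\mathcal S^m$. If $f\in\mathcal S$ is not one of the $f_r$, then $f=(f^{(1)}+f^{(2)})/2$ for two distinct members of $\mathcal S$, and

$$f^m=\frac12\sum_{j=1}^2\Big\{(f^{(j)})^{1/m}f^{1-1/m}\Big\}^m.$$

The two terms are distinct members of $\mathcal S^m$, so $f^m$ is not extreme. Hence every extreme point of $\mathcal C$ is some $f_r^m$. The probability mixtures of the $f_r^m$ form a compact convex set, which contains $\mathcal C$ by the Krein–Milman theorem. This proves the claim.

It remains to show that $f=\{\theta^{-q}M(\theta)/M(1)\}^{1/m}$ belongs to $\mathcal S$. Define it on the cut plane using principal powers of the linear factors. For $\operatorname{Im}\theta>0$, set $\omega_0=\arg\theta$, $\omega_j=\arg(\theta+d_j)$, $\omega_{J+1}=0$ and $E_0=0$. Then $\pi>\omega_0\ge\omega_1\ge\dots\ge\omega_{J+1}$, and summation by parts gives

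$$m\arg f(\theta)=\sum_{j=0}^J(E_j-q)(\omega_j-\omega_{j+1})\in(-m\pi,0],$$

since each $E_j-q\in[-m,0]$. Krein's theorem and $f(1)=1$ give $f\in\mathcal S$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 1

The key step is that the derivative of (3) in $s$ factors completely. Since $\partial_sr_1=-r_1^2/p$ and $\partial_sr_2=1/q$, for $s>0$ we have

$$-\partial_s\psi_s(\theta)=\psi_s(\theta)\Big\{\frac1{\theta+r_2}-\frac{r_1^2}{\theta+r_1}\Big\}=(1-r_1^2)\,\frac{(\theta+r_0)(\theta+1)^m}{(\theta+r_1)^{p+1}(\theta+r_2)^{q+1}},$$

where $r_0=r_1(1-r_1r_2)/(1-r_1^2)$. Because $p\le q$, we have $r_1^2<r_1r_2\le1$, and so

$$0\le r_0<r_1<1<r_2.$$

In this order, the exponents are $1,\,-p-1,\,m,\,-q-1$. Their partial sums are $1,\,-p,\,q,\,-1$, all of which lie in $[-p,q]$ because $p,q\ge1$. By Lemma S1(3), $-\partial_s\psi_s\in\mathcal K$.

We have $\psi_0=1$, and $\psi_s\to\psi_\infty:=0$ pointwise as $s\to\infty$. Integrating in $s$ and using Lemma S1(1) gives $\psi_s-\psi_{s'}\in\mathcal K$ for $0\le s<s'\le\infty$. These functions take values in $[0,1]$, so Lemma S1(2) applies to them.

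The constant $1$ is represented by the measure $dr/r$. By uniqueness, the measures representing $\psi_s$ and $1-\psi_s$ sum to $dr/r$. Hence $\psi_s$ is represented by $h_s(r)\,dr/r$ for some $0\le h_s\le1$, that is,

$$\mathbb E_\theta[h_s(X)]=\psi_s(\theta).$$

The same argument applied to $\psi_s=\psi_{s'}+(\psi_s-\psi_{s'})$ gives $h_s\ge h_{s'}$ almost everywhere when $s<s'$.

Outside a null set of $x$, the map $s\mapsto h_s(x)$ is therefore nonincreasing on the positive rationals. It also tends to $1$ as $s\downarrow0$, by monotone convergence. Define

$$h(s,x)=\sup\{h_{s'}(x):s'>s,\ s'\in\mathbb Q\},$$

and set $h\equiv1$ on the null set. Then $h(\cdot,x)$ is nonincreasing and right-continuous, with $h(0,x)=1$. By continuity of $\psi_s$ in $s$, $\mathbb E_\theta[h(s,X)]=\psi_s(\theta)$ for all $s\ge0$.

Define $\mathrm P^{\rm R}$ by (2). Part 3 follows from (S1) and Fubini's theorem. Part 2 follows from $h\le1$. Monotonicity in $t$ and the value at $t=0$ are immediate. Continuity follows from dominated convergence, since $V$ has a density, $h(\cdot,x)$ has at most countably many jumps, and it is right-continuous at $0$. ∎

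### C.2 Proof of Theorem 4

Fix all the parameters, and let

$$F_i(t)=\mathrm P^{\rm Hsu}(t)+\sum_{j\ne i}\mathrm P^{\rm R}(t,\hat\lambda_j),\qquad F(t)=\sum_{j=1}^n\mathrm P^{\rm R}(t,\hat\lambda_j).$$

The function $F_i$ is continuous and decreases strictly from $n$ to $0$. Let $t_i$ solve $F_i(t_i)=n\alpha$, and let $t_*=\min\{t:F(t)\le n\alpha\}$. Theorem 1(2) gives $F\le F_i$, so $t_*\le t_i$.

The threshold $t_i$ is independent of the data of unit $i$. By Theorem 1(3) and monotonicity,

$$\mathbb P[F_i(|\mathring T_i|)\le n\alpha]=\mathbb P[|\mathring T_i|\ge t_i]=\mathbb E[\mathrm P^{\rm R}(t_i,\hat\lambda_i)]\le\mathbb E[\mathrm P^{\rm R}(t_*,\hat\lambda_i)].$$

Summing over all $i$ yields

$$\sum_{i=1}^n\mathbb P[F_i(|\mathring T_i|)\le n\alpha]\le\mathbb E[F(t_*)]\le n\alpha. \tag{S5}$$

For a null unit, $P_i^{\rm R}=F_i(|\mathring T_i|)/n$, which proves part 1.

For part 2, average (S5) over the variances. The pairs $(\mathring T_j,\hat\lambda_j)$ are then exchangeable, so the $n$ terms are equal. ∎

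### C.3 Proof of Proposition 5

Condition on $|T_i|=t$, and write $M=\mathrm P^{\rm M}(t;G)$ and $B=\mathrm P^{\rm Hsu}(t)$. The variables $\mathrm P^{\rm R}(t,\hat\lambda_j)$, $j\ne i$, are iid with values in $[0,B]$ and mean $M$. Thus $P_i^{\rm R}$ has bias $(B-M)/n\in[0,B/n]$ and variance at most $BM/n$.

The claim follows with $B/(nM)$ in place of $\zeta$. By (S3), $B\le CM^{p/m}=CM^{1-\beta}$, so $B/(nM)\le\zeta$. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 6

For $t=0$, take a point mass at $l$. For $t\ne0$, formula (S2) gives

$$N_{t,l}(\theta)=\frac{x^p}{\mathrm B(p,q)}\,\mathbb E\left[\frac{\theta^q(\theta+1)^m}{\{\theta^2+(1+x+w/V)\theta+x\}^m}\right].$$

The quadratic is positive at $\theta=0$ and negative at $\theta=-1$. It therefore equals $(\theta+d)(\theta+d')$ with $0<d<1<d'$. The exponents at $0,d,1,d'$ are $q,-m,m,-m$, with partial sums $q,-p,q,-p$.

By Lemma S1(3), the integrand belongs to $\mathcal K$ for each value of $V$. Discretizing $V$ and applying Lemma S1(1) gives $N_{t,l}\in\mathcal K$. This function is bounded by (S4), so

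$$N_{t,l}(\theta)=\int k(r\mid\theta)\,\mu_{t,l}(dr)$$

for a nonnegative measure $\mu_{t,l}$. Integrating against $G$ proves the formula.

For the mass bound, note that $k(r'\mid r)\ge c$ when $r'\in[r,er]$. Hence $c\,\mu_{t,l}([r,er])\le N_{t,l}(r)$, and (S4) applies. ∎

### D.2 Accuracy of the fitted marginal density

From now on we regard $g_G$ as a function of $y=\log x$, and $\mu_{t,l}$ as a measure on that scale. Thus $g_G(y)=\int\kappa(y-\log\theta)\,dG$, where $\kappa(y)=e^{py}(1+e^y)^{-m}/\mathrm B(p,q)$. For two priors, define

$$\delta(G,G')^2=\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}\big(\sqrt{g_G}-\sqrt{g_{G'}}\big)^2.$$

**Lemma S2.** Under the assumptions of Theorem 7, there are an interval $I$ of length at most $C\log n$ and an event $\mathcal E$, determined by $X_1,\dots,X_n$, such that $\mathbb P[\mathcal E]\ge1-n^{-4}$. On $\mathcal E$, every $\log X_i$ lies in $I$, and $\delta(G,\hat G)^2\le C(\log n)^4/n$.

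*Proof.* We use the standard likelihood ratio argument (Wong and Shen, 1995), followed by interpolation.

*Analyticity.* On $|\operatorname{Im}z|\le\pi/2$ we have $|(\log\kappa)'(z)|=|p-me^z/(1+e^z)|\le2m$. Put $\rho=1/(8m)$. For real $y$ and $|\omega|\le\rho$, it follows that $|\kappa(y+\mathrm i\omega)/\kappa(y)-1|\le e^{1/4}-1<1/3$. Averaging shows that every mixture density $g$ satisfies

$$|g(y+\mathrm i\omega)/g(y)-1|<1/3. \tag{S6}$$

So $\log g$ and $\sqrt g$ are holomorphic on this strip. On the real line, $|(\log g)'|\le m$. Therefore $|\log g(z)-\log g(y_0)|\le1$ whenever $y_0$ is real and $|z-y_0|\le\rho$.

*Covering.* The density $\kappa$ has exponential tails and $G\in\mathcal G_n$. For a suitable $C$, the interval $I=[-C\log n,C\log n]$ thus contains every $\log X_i$ with probability at least $1-n^{-4}/2$. The NPMLE is supported on $[\min_i\hat\lambda_i,\max_i\hat\lambda_i]$ (LHI, Supplement F). On this event it therefore belongs to the class $\mathcal G'$ of priors with $|\log\theta|\le C'\log n$. For priors in this class, $|\log g|\le C\log n$ on $I$.

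Cover $I$ by $O(\log n)$ intervals of length $\rho$. On an interval with center $y_0$, Cauchy's estimate gives

$$\log g(y)=\log g(y_0)+\sum_{j\ge1}c_j\{(y-y_0)/\rho\}^j,\qquad|c_j|\le1,\quad|y-y_0|\le\rho/2.$$

Truncate the series after $O(\log n)$ terms, and round $\log g(y_0)$ and the coefficients to a grid of spacing $c/n$. This partitions $\mathcal G'$ into at most $\exp\{C(\log n)^3\}$ cells. Within a cell, the log densities differ by at most $1/n$ on $I$.

*Hellinger distance.* Call $G'$ distant if $\|\sqrt{g_{G'}}-\sqrt{g_G}\|_2>\varepsilon$. Choose one distant prior from each cell that contains one. Suppose that all $\log X_i$ lie in $I$ and that $\hat G$ is distant. Since $\hat G$ maximizes the likelihood, the prior $G'$ chosen from its cell satisfies

$$\prod_{i=1}^n\frac{g_{G'}(\log X_i)}{g_G(\log X_i)}\ge e^{-1}.$$

By Markov's inequality for the square root of this product, each such event has probability at most $e^{1/2-n\varepsilon^2/2}$. Take $\varepsilon^2=C(\log n)^3/n$, with $C$ large. The union bound is then at most $n^{-4}/2$. Let $\mathcal E$ be the event that all $\log X_i$ lie in $I$ and $\hat G$ is not distant.

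*Interpolation.* Put $f=\sqrt{g_{\hat G}}-\sqrt{g_G}$. By (S6), its $L^2$ norms along horizontal lines in the strip are uniformly bounded. The Paley–Wiener theorem gives $\int|\hat f(\xi)|^2e^{2\rho|\xi|}\,d\xi\le C$ for its Fourier transform. Splitting the frequencies at $|\xi|=(2/\rho)\log n$ yields

$$\|f'\|_2\le C(\log n)(\|f\|_2+n^{-2}).$$

On each unit interval, $\sup f^2\le\int f^2+2\int|ff'|$. Therefore, on $\mathcal E$,

$$\delta(G,\hat G)^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2\le C\varepsilon^2\log n.\qquad∎$$

### D.3 Proof of Theorem 7

Fix $t$ and $l$. Write $P,\hat P$ for the conditional tail areas under $G,\hat G$, write $g,\hat g$ for the two marginal densities at $\log x$, and put $\delta=\delta(G,\hat G)$.

By Proposition 6, $\sqrt{gP}$ and $\sqrt{\hat g\hat P}$ are the norms of $\sqrt{g_G}$ and $\sqrt{g_{\hat G}}$ in $L^2(\mu_{t,l})$. The triangle inequality, the mass bound and (S3) give

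$$\big|\sqrt{gP}-\sqrt{\hat g\hat P}\big|\le C\delta(1+t^2)^{-p/2}\le C\delta\,\hat P^{(1-\beta)/2}.$$

Also $|\sqrt g-\sqrt{\hat g}|\le\delta$ and $\hat P\le1$. Hence

$$\sqrt g\,\big|\sqrt P-\sqrt{\hat P}\big|\le\big|\sqrt{gP}-\sqrt{\hat g\hat P}\big|+\delta\sqrt{\hat P}\le C\delta\,\hat P^{(1-\beta)/2}.$$

Dividing by $\sqrt{g\hat P}$ and applying Lemma S2 proves (5) on $\mathcal E$.

For (6), condition on all the sample ratios. Let $\hat t$ be the unique positive solution of $\mathrm P^{\rm VR}(\hat t,\hat\lambda_i;\hat G)=\alpha$. For a null unit, VREPB rejects with conditional probability $\mathrm P^{\rm VR}(\hat t,\hat\lambda_i;G)$, and the oracle rejects with conditional probability $\alpha$. Both tests threshold $|T_i|$, so they disagree with probability equal to the absolute difference. On $\mathcal E$, (5) gives

$$\big|\mathrm P^{\rm VR}(\hat t,\hat\lambda_i;G)-\alpha\big|\le\alpha\{2\epsilon_i(\alpha)+\epsilon_i(\alpha)^2\},\qquad \epsilon_i(\alpha)^2=\frac{C(\log n)^4}{n\alpha^\beta g_G(\log X_i)}. \tag{S7}$$

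Since $\log X_i$ has density $g_G$ and lies in $I$ on $\mathcal E$,

$$\mathbb E[\epsilon_i(\alpha)^2\mathbf 1_{\mathcal E}]\le\frac{C(\log n)^4|I|}{n\alpha^\beta}\le\frac{C(\log n)^5}{n\alpha^\beta}. \tag{S8}$$

The Cauchy–Schwarz inequality and $\mathbb P[\mathcal E^c]\le n^{-4}$ complete the proof. ∎

### D.4 Proof of Corollary 8

Given $\hat{\boldsymbol\lambda}=(\hat\lambda_1,\dots,\hat\lambda_n)$, the VREPB p-values are independent. Let $R_i\ge1$ be the number of BH rejections when $P_i^{\rm VR}$ is replaced by $0$. The usual leave-one-out identity states that the false discovery proportion equals

$$\sum_{i\in\mathcal H_0}\frac{\mathbf 1\{P_i^{\rm VR}\le\alpha R_i/n\}}{R_i}.$$

Conditionally on $\hat{\boldsymbol\lambda}$, $R_i$ is independent of $P_i^{\rm VR}$. Apply (S7) at the level $\alpha R_i/n\ge\alpha/n$, noting that $\epsilon_i(\cdot)$ is decreasing. On $\mathcal E$, the conditional FDR then differs from $\alpha|\mathcal H_0|/n$ by at most

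$$\frac\alpha n\sum_{i\in\mathcal H_0}\{2\epsilon_i(\alpha/n)+\epsilon_i(\alpha/n)^2\}.$$

Off $\mathcal E$, the difference is at most $1$. Take expectations and use (S8) at the level $\alpha/n$. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 9

For a $[0,1]$-valued test $\varphi$, write $\mathrm{pow}(\varphi)$ for its expectation under (7). Write $\mathbb E_{H'}^0$ for expectation when unit 1 is null and the variance pairs are iid from $H'$.

Under (7), given $(a,b)$, the first mean difference is $\mathrm N(0,\tau^2(a+b))$ and is independent of $(S_A,S_B)$. We compare this with two null models. In both comparisons we use the fact that, for $a'\ge a$, the density of $a\chi^2_d$ is at most $(a'/a)^{d/2}$ times the density of $a'\chi^2_d$.

*First comparison.* Replace $a$ by $a'=\tau^2(a+b)-b$, and keep $b$. Under the null with variances $(a',b)$, the mean difference and $S_B$ have the same laws as under (7). The likelihood ratio for $S_A$ is at most

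$$(a'/a)^p\le\{\tau^2(1+1/\theta)\}^p\le C\tau^{\nu_A}.$$

Let $\tilde H$ be the image of $H$ under this replacement, and put $H_1=(1-1/n)H+\tilde H/n$. Under $H_1$, unit 1 is drawn from $\tilde H$ and all other units from $H$ with probability $n^{-1}(1-1/n)^{n-1}\ge1/(en)$. Consequently,

$$\mathrm{pow}(\varphi)\le Cn\tau^{\nu_A}\,\mathbb E_{H_1}^0[\varphi]. \tag{S9}$$

*Second comparison.* Replace $(a,b)$ by $(\tau^2a,\tau^2b)$ for unit 1. The mean difference again has the same law as under (7), and the likelihood ratio for $(S_A,S_B)$ is at most $\tau^\nu$. This replacement does not change the null law of $(T_1,\hat\lambda_1)$. So for scale-invariant $\varphi$,

$$\mathrm{pow}(\varphi)\le\tau^\nu\,\mathbb E_H^0[\varphi]. \tag{S10}$$

For a valid test, both null expectations are at most $\alpha$. Part 1 follows from (S9), together with (S10) in the case $\tau_*=\alpha^{-1/\nu}$.

For part 2, let $K=(\tau/\tau_*)^{1/2}\ge1$ and $t=K\tau_*$. The ratio $\gamma$ is bounded away from $0$ and $1$, so (S1) gives $\mathrm P^{\rm M}(t;G)\le Ct^{-\nu}$, where $G$ is the law of $\lambda$ under $H$. With $F_1$ as in Supplement C.2,

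$$\mathbb E[F_1(t)/n]\le C(t^{-\nu}+t^{-\nu_A}/n)\le C\alpha K^{-2}.$$

By Markov's inequality, $F_1(t)/n\le\alpha$ with probability at least $1-CK^{-2}$. Also, since $\mathbb E[Q]=1$,

$$\mathbb P[|T_1|<t]=\mathbb P[|Z|<\sqrt Q/K]\le1/K.$$

The test rejects when $F_1(t)/n\le\alpha$ and $|T_1|\ge t$. Its power is therefore at least $1-C/K$. ∎

### E.2 Proof of Corollary 10

The first condition implies $\alpha_n\ge n^{-2}$ for large $n$, so the first claim follows from (6).

For the second claim, let $H$ be a point mass with $\lambda=1$, and put $\tau=\min(\alpha_n^{-1/\nu},n^{2/3})$. Then $n\tau^{-\nu_B}\to0$. The ratios under $H_1$ lie in $[1,C\tau^2]$, so both $H$ and $H_1$ induce priors in $\mathcal G_n$ for large $n$.

Under $H$, the oracle $\varphi_0$ is the pooled t-test with $\nu$ degrees of freedom. Its critical value is at most $C\alpha_n^{-1/\nu}$. Since $\tau\le\alpha_n^{-1/\nu}$, it follows that $\mathrm{pow}(\varphi_0)\ge c\,\alpha_n\tau^\nu$.

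Let $\varphi$ be scale invariant, and write $\mathrm{Err}=\mathrm{Err}_n(\varphi,\alpha_n)$. Applying (S10) to $|\varphi-\varphi_0|$ gives

$$\mathrm{pow}(\varphi)\ge(c-\mathrm{Err})\,\alpha_n\tau^\nu.$$

The oracle for $H_1$ has size exactly $\alpha_n$ under $H_1$, so (S9) gives

$$\mathrm{pow}(\varphi)\le Cn\tau^{\nu_A}\alpha_n(1+\mathrm{Err}).$$

Combining the two bounds,

$$c\le\mathrm{Err}+Cn\tau^{-\nu_B}(1+\mathrm{Err}).$$

Since $n\tau^{-\nu_B}\to0$, we conclude that $\liminf_n\inf_\varphi\mathrm{Err}_n(\varphi,\alpha_n)\ge c>0$. ∎
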